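\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Anchoring Solves Every Tractable \\ Quadratic Relaxation of Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anchored Gradient Descent Ascent converges when the gradient operator $G$ of a game is monotone and Lipschitz. We determine how far monotonicity can be relaxed. Take any class of $K$-Lipschitz operators that contains the monotone ones and is defined by homogeneous quadratic inequalities between $\Delta z=z-z'$ and $\Delta G=G(z)-G(z')$. We prove that approximate zeros can be found with a dimension-free number of evaluations if and only if the class contains no negative multiple of the identity and no planar shear. Whenever some algorithm succeeds, so does a nested, single-call form of anchoring. One integral decides whether the complexity is polynomial, and gives its degree within a factor of $8$. As an application, the condition $\ip{\Delta z}{\Delta G}\ge-\rho\|\Delta z\|\|\Delta G\|$ has polynomial complexity for every $\rho<1$, with degree between $\pi/(2\arccos\rho)$ and $\pi/(2\arccos\rho^{1/3})$.
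\end{abstract}

\section{Introduction}

We consider the search for a zero of an operator $G:\R^d\to\R^d$ that can only be evaluated pointwise. For a min-max game $\min_x\max_y L(x,y)$ the operator is $G=(\nabla_xL,-\nabla_yL)$. For a game with more players, $G$ stacks the gradient of each player's cost in that player's own variable.

Anchored Gradient Descent Ascent (GDA), introduced by \citet{ryu2019} and descended from the iteration of \citet{halpern1967}, is the method
\[
z_{t+1}=z_t-\alpha_tG(z_t)+\beta_t(z_0-z_t).
\]
\citet{surina2026} proved that it attains $\|G(z_t)\|^2=\mathcal{O}(1/t)$ when $G$ is monotone and $K$-Lipschitz. \citet{cai2026} extended this to constrained problems, and \citet{chen2026} treats anchored methods in general as Tikhonov regularization. Adding extragradient steps gives the optimal rate $\mathcal{O}(1/t^2)$ \citep{yoon2021}.

Many of the applications behind this work, such as adversarial training, are not monotone. Without any structure, exponentially many evaluations are needed \citep{hirsch1989,daskalakis2021}. Weaker forms of monotonicity have therefore been studied one at a time. Write $\Delta z=z-z'$ and $\Delta G=G(z)-G(z')$. Under negative comonotonicity, $\ip{\Delta z}{\Delta G}\ge-\gamma\|\Delta G\|^2$, anchored methods converge for $\gamma<1/(2K)$ \citep{lee2021} and, with an inner loop, for $\gamma<1/K$ \citep{alacaoglu2024}. Other conditions include semimonotonicity \citep{evens2023} and the \emph{angle bound}
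\begin{equation}\label{eq:angle}
\ip{\Delta z}{\Delta G}\ \ge\ -\rho\,\|\Delta z\|\,\|\Delta G\|,\qquad 0\le\rho<1,
\end{equation}
which \citet{quan2024} use to model transistors. To our knowledge, no dimension-free polynomial bound was known under \eqref{eq:angle} and smoothness alone, for any $\rho>0$. Quadratic games already show the difficulty. The game
\[
L(x,y)=s\Big(\sqrt{1-\rho^2}\,xy-\tfrac{\rho}{2}x^2+\tfrac{\rho}{2}y^2\Big),\qquad 0<s\le K,
\]
satisfies \eqref{eq:angle}. Yet its zero repels the gradient flow, and its comonotonicity parameter $\gamma=\rho/s$ is arbitrarily large. The same is true of its weak Minty parameter \citep{diakonikolas2021}.

The proof of \citet{surina2026} suggests that anchoring needs much less than monotonicity. Its central step uses monotonicity only to see that an anchored map contracts differences, and then applies the triangle inequality. This leads to the question: \emph{which relaxations of monotonicity can anchoring handle, and can any other algorithm handle more?} We answer it for all relaxations given by quadratic inequalities in $(\Delta z,\Delta G)$. If anchors are nested, anchoring handles every such class that any algorithm can handle, and these classes are recognized by testing two families of $2\times2$ matrices.

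\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Norms are Euclidean. Given a pair $z,z'$ with $\Delta G\neq0$, its \emph{ratio} is the complex number $\xi$ with
\[
|\xi|=\frac{\|\Delta z\|}{\|\Delta G\|},\qquad \Re\xi=\frac{\ip{\Delta z}{\Delta G}}{\|\Delta G\|^2},\qquad \Im\xi\ge0 .
\]
Thus $\|\Delta z+\tau\Delta G\|=|\xi+\tau|\,\|\Delta G\|$ for real $\tau$. The ratios and their conjugates form the finite part of the scaled relative graph of $G^{-1}$ \citep{ryu2022}.

\paragraph{Assumptions.} Fix $K,D>0$ and a set $Q\subset\R^3$, finite or infinite.
\begin{enumerate}
\item \textit{Relaxed monotonicity}: $c_0\|\Delta z\|^2+c_1\ip{\Delta z}{\Delta G}+c_2\|\Delta G\|^2\ge0$ for all pairs and all $(c_0,c_1,c_2)\in Q$. We require only that every monotone $K$-Lipschitz operator satisfies these inequalities.
\item \textit{Smoothness}: $\|\Delta G\|\le K\|\Delta z\|$ for all pairs.
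\item \textit{Existence of a solution}: $G(z^\star)=0$ for some $z^\star$ within distance $D$ of the starting point $z_0$.
\end{enumerate}
The operators of all dimensions that satisfy Assumptions 1 and 2 form a \emph{quadratic class} $\cC$. Negative comonotonicity is one example. The angle bound \eqref{eq:angle} is another, with the triples $(\rho\lambda,2,\rho/\lambda)$ for $\lambda>0$. The ratios allowed by $\cC$, together with their conjugates, form the closed set
\[
S=\big\{\xi\in\C:\ |\xi|\ge1/K,\ \ c_0|\xi|^2+c_1\Re\xi+c_2\ge0\ \text{ for all }(c_0,c_1,c_2)\in Q\big\}.
\]
Let $\Omega=\C\setminus S$. For $\tau\ge0$ define the \emph{width} and the \emph{length}
\[
w(\tau)=\operatorname{dist}(-\tau,S),\qquad \Lambda(\tau)=\int_0^\tau\frac{ds}{w(s)} .
\]
The width is $1$-Lipschitz, and $w(0)=1/K$.

\paragraph{Complexity.} An algorithm knows $\cC$, $D$, $d$ and $z_0$. It evaluates $G$ at adaptively chosen points and may compute freely. We call $\cC$ \emph{tractable} if, for each $\varepsilon>0$, some randomized algorithm returns $z$ with $\|G(z)\|\le\varepsilon$, with probability at least $2/3$, on every $G$ satisfying Assumptions 1--3, using a number of evaluations bounded independently of $G$ and $d$. Let $N(\varepsilon)$ be the least such bound for deterministic algorithms. The \emph{degree} of $\cC$ is
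\[
\chi=\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)} .
\]

\paragraph{Algorithm.} When unrolled, Anchored GDA expresses $z_{t+1}$ as $z_0$ minus a nonnegative combination of past gradients. We keep this form and use one gradient per time scale. Set
\[
\tau_0=0,\qquad \alpha_j=w(\tau_j)/5,\qquad \tau_{j+1}=\tau_j+\alpha_j ,
\]
and let $[t]_j=2^j\lfloor t/2^j\rfloor$. \emph{Nested Anchored GDA} starts from $z_1=z_0$ and iterates
\begin{equation}\label{eq:alg}
z_{t+1}=z_0-\sum_{j\ge0:\ 2^j\le t}\alpha_j\,G\big(z_{[t]_j}\big),\qquad t\ge1 .
\end{equation}
It makes one evaluation per step and stores $\mathcal{O}(\log t)$ vectors. In a game, each player needs only their own gradients.

\section{Main Result}

\begin{theorem}[Dichotomy]\label{thm:main}
For a quadratic class $\cC$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\cC$ is tractable.
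\item For every $c>0$, $\cC$ contains neither $(x,y)\mapsto-c(x,y)$ nor the shear $(x,y)\mapsto(cy,0)$ on $\R^2$.
\item The width $w$ is everywhere positive and is unbounded.
\item For every $\varepsilon>0$ there is $T$ such that Nested Anchored GDA has $\|G(z_T)\|\le\varepsilon$ for every $G$ satisfying Assumptions 1--3, in every dimension.
\end{enumerate}
If $\cC$ contains a shear, then some fixed accuracy requires a number of evaluations exponential in $d$, even for the min-max games in $\cC$.
\end{theorem}

For example, the negatively comonotone class contains no shear, and it contains some $-cI$ exactly when $\gamma\ge1/K$. So for general operators no algorithm can enlarge the range $\gamma<1/K$ of \citet{alacaoglu2024}. The next theorem shows that the length $\Lambda$ controls the cost.

\begin{theorem}[Rates]\label{thm:rates}
Suppose that $w$ is positive and unbounded, and let $\tau>0$.
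\begin{enumerate}[label=(\alph*)]
\item There is a power of two $T\le e^{4\Lambda(\tau)}$, depending only on $\cC$ and $\tau$, such that under Assumptions 1--3 Nested Anchored GDA satisfies
\[
\|G(z_T)\|\le\frac{3D}{2w(\tau)} .
\]
\item For every deterministic algorithm making $N\le(e^{\Lambda(\tau)/2}-3)/2$ evaluations, there is an affine $G$ satisfying Assumptions 1--3 on which its output $z$ has $\|G(z)\|\ge D/(e\tau)$.
\item With $\ell=\limsup_{\tau\to\infty}\Lambda(\tau)/\log\tau$, we have $\ell/2\le\chi\le4\ell$. In particular, $N(\varepsilon)$ is polynomial in $1/\varepsilon$ if and only if $\Lambda(\tau)=\mathcal{O}(\log\tau)$.
\end{enumerate}
\end{theorem}

Under the angle bound, a second anchored method locates the degree more closely.

\begin{theorem}[Angle-bounded operators]\label{thm:angle}
For every $0\le\rho<1$, the class of $K$-Lipschitz operators satisfying \eqref{eq:angle} has degree
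\[
\frac{\pi}{2\arccos\rho}\ \le\ \chi\ \le\ \frac{\pi}{2\arccos(\rho^{1/3})} .
\]
\end{theorem}

Both bounds tend to the monotone value $1$ as $\rho\to0$. They differ by a factor of at most $\sqrt3$, because $-x^{-2}\log\cos x$ is increasing on $(0,\pi/2)$.

The nested method also extends to constrained games. Let $X=X_1\times\dots\times X_n$ be a product of closed convex strategy sets, with normal cone $\mathcal{N}_X$. Suppose that for each pair $z,z'\in X$ there are weights $r_i\in[1,B]$, \emph{depending on the pair}, with
\begin{equation}\label{eq:weights}
\textstyle\sum_i r_i\ip{\Delta z_i}{\Delta G_i}\ge0 .
\end{equation}
With fixed weights this is the non-strict form of the condition of \citet{rosen1965}. With scalar blocks it is the $P_*(\kappa)$ condition of interior-point theory, where $B=1+4\kappa$ \citep{kojima1991}. That condition holds, for some $\kappa$, for every matrix with positive principal minors, including those with eigenvalues in the left half-plane.

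\begin{corollary}[Games and complementarity problems]\label{cor:games}
Let $G$ be $K$-Lipschitz on $X$ and satisfy \eqref{eq:weights}. Let $z_0\in X$ be within distance $D$ of an equilibrium, that is, a zero of $G+\mathcal{N}_X$. Put $\sigma=2\sqrt B/(1+B)$. A projected form of \eqref{eq:alg} satisfies, for $T=2,4,8,\dots$,
\[
\operatorname{dist}\big(0,\,G(z_T)+\mathcal{N}_X(z_T)\big)\le\frac{9KD}{\sigma\,T^{\sigma/4}} .
\]
\end{corollary}

\noindent The proofs take five steps:
\begin{itemize}
\item \textit{Geometry:} a quadratic class is determined by its width.
\item \textit{Convergence:} each dyadic block of \eqref{eq:alg} halves an anchored residual.
\item \textit{Obstructions:} each map in (ii) generates hard instances.
\item \textit{Lower bound:} conformal mapping turns length into a number of evaluations.
\item \textit{Angle bound:} an anchor with power-law memory gives the sharper degree.
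\end{itemize}

Several ingredients come from earlier work. Passing from $I+\tau G$ to a nearby $\tau$ by a contraction is a classical continuation argument, which \citet{gaponenko1986} made into a nested iteration for monotone equations. \citet{chenluo2024} use recursive anchors for stochastic monotone problems. Step 4 combines the rotation argument of \citet{nemirovsky1992} with the potential theory of Krylov methods \citep{driscoll1998}. That theory has been applied to linear games by \citet{azizian2020} and to inexact gradients by \citet{vasin2026}. Step 5 uses Gr\"unwald--Letnikov differences \citep{lubich1986} and sums pairwise inequalities in the manner of \citet{zames1968}.

\subsection{Step 1: The Width Determines the Class}

\begin{lemma}\label{lem:geometry}
The set $\Omega$ is the union over $\tau\ge0$ of the open discs with center $-\tau$ and radius $w(\tau)$. An operator $G$ belongs to $\cC$ if and only if
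\begin{equation}\label{eq:width}
\|\Delta z+\tau\Delta G\|\ge w(\tau)\|\Delta G\|\qquad\text{for all pairs and all }\tau\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The zero operator is monotone, so $c_0\ge0$ for every triple in $Q$. If $\Re\xi\ge0$ and $|\xi|\ge1/K$, then multiplication by $1/\xi$ on $\C\cong\R^2$ is monotone and $K$-Lipschitz. Hence $S$ contains all such $\xi$.

The stated discs lie in $\Omega$, and they contain every open disc in $\Omega$ whose center is in $(-\infty,0]$. Conversely, $\Omega$ is the union of $\{|\xi|<1/K\}$ and the sets $\{c_0|\xi|^2+c_1\Re\xi+c_2<0\}$. Consider a nonempty set of the latter kind. It misses $[1/K,\infty)$. If $c_0>0$, it is a disc with real center, and when that center is positive the disc lies inside $\{|\xi|<1/K\}$. If $c_0=0$, it is a left half-plane, which is a union of discs centered in $(-\infty,0]$. This proves the first claim.

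A pair with $\Delta G=0$ satisfies Assumptions 1 and 2 as well as \eqref{eq:width}. Any other pair satisfies the two assumptions exactly when its ratio lies in $S$. By the first claim, this means $|\xi+\tau|\ge w(\tau)$ for all $\tau\ge0$.
\end{proof}

\subsection{Step 2: Convergence of Nested Anchoring}

Assume $w>0$. Define the anchor and the residual of level $j$ at time $t$ by
\[
a_j(t)=z_0-\sum_{i\ge j:\ 2^i\le t}\alpha_iG\big(z_{[t]_i}\big),\qquad R_j^t(z)=z+\tau_jG(z)-a_j(t).
\]

\begin{lemma}\label{lem:block}
For every $j\ge0$ and every positive multiple $t$ of $2^j$,
\begin{align}
\|R_j^t(z_{t+2^j})\|&\le\tfrac14\|R_j^t(z_t)\|,\tag{A$_j$}\\
\|R_{j+1}^t(z_{t+2^j})\|&\le\tfrac12\|R_{j+1}^t(z_t)\|.\tag{B$_j$}
\end{align}
\end{lemma}

\begin{proof}
Since $z_{t+1}=a_0(t)$ and $\tau_0=0$, the left side of (A$_0$) vanishes.

Assume (A$_j$), and let $t'=t+2^j$. As $[t]_j=t$, we have $a_j(t)=a_{j+1}(t)-\alpha_jG(z_t)$. Therefore
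\begin{equation}\label{eq:levels}
R_{j+1}^t(z)=R_j^t(z)+\alpha_j\big(G(z)-G(z_t)\big).
\end{equation}
The two residuals agree at $z_t$; call their common norm $r$. By \eqref{eq:width} and (A$_j$),
\[
\alpha_j\|G(z_{t'})-G(z_t)\|\le\tfrac15\|R_j^t(z_{t'})-R_j^t(z_t)\|\le\tfrac15\cdot\tfrac54r=\tfrac14r .
\]
Substituting into \eqref{eq:levels} gives (B$_j$).

Now assume (B$_j$), and let $t$ be a positive multiple of $2^{j+1}$. The integers $t$ and $t+2^j$ have the same binary digits in positions $j+1$ and higher, so $R_{j+1}^{t}=R_{j+1}^{t+2^j}$. Applying (B$_j$) at these two times gives (A$_{j+1}$).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(a)]
Let $\delta_k=\|z_{2^k}+\tau_kG(z_{2^k})-z_0\|$, so that $\delta_0=0$. Applying \eqref{eq:width} to the pair $z_{2^k},z^\star$ gives
\begin{equation}\label{eq:grad}
w(\tau_k)\|G(z_{2^k})\|\le D+\delta_k .
\end{equation}
Since $a_{k+1}(2^k)=z_0$, inequality (B$_k$) at $t=2^k$ yields
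\begin{equation}\label{eq:rec}
\delta_{k+1}\le\tfrac12\big(\delta_k+\alpha_k\|G(z_{2^k})\|\big)\le\tfrac1{10}(6\delta_k+D).
\end{equation}
By induction $\delta_k\le D/4$, and so $\|G(z_{2^k})\|\le5D/(4w(\tau_k))$.

Because $w$ is $1$-Lipschitz,
\[
\Lambda(\tau_{j+1})-\Lambda(\tau_j)\ge\int_0^{\alpha_j}\frac{ds}{w(\tau_j)+s}=\log\tfrac65 .
\]
Hence $\tau_k\to\infty$, and we may choose $k$ with $\tau_k\le\tau<\tau_{k+1}$. Then $2^k\le(6/5)^{4k}\le e^{4\Lambda(\tau)}$ and $w(\tau)\le\frac65w(\tau_k)$. Take $T=2^k$.
\end{proof}

This argument uses only \eqref{eq:width} and the triangle inequality, so it is valid in any normed space.

\begin{proof}[Proof of Corollary~\ref{cor:games}]
Take two points $(z,v)$ and $(z',v')$ in the graph of $G+\mathcal{N}_X$, and put $h_i=\ip{\Delta z_i}{\Delta v_i}$. The normal cone of each $X_i$ is monotone, so $\sum_ir_ih_i\ge0$. With $\rho=(B-1)/(B+1)$,
\[
\ip{\Delta z}{\Delta v}\ge\sum_i\Big(1-\frac{2r_i}{B+1}\Big)h_i\ge-\rho\sum_i|h_i|\ge-\rho\|\Delta z\|\|\Delta v\| .
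\]
Since $\sigma^2=1-\rho^2$, completing the square gives $\|\Delta z+\tau\Delta v\|\ge\sigma\tau\|\Delta v\|$.

Use $\alpha_0=1/(5K)$ and $\alpha_j=\sigma\tau_j/5$ for $j\ge1$. Define anchors and residuals as before, with $v_t$ in place of $G(z_t)$. Start from $z_1=z_0$ and $v_1=G(z_0)$, let $\Pi_X$ be the projection onto $X$, and set
\[
z_{t+1}=\Pi_X\big(a_1(t)-\alpha_0G(z_t)\big),\qquad
v_{t+1}=G(z_{t+1})-G(z_t)+\frac{a_1(t)-z_{t+1}}{\alpha_0} .
\]
Then $v_t-G(z_t)\in\mathcal{N}_X(z_t)$, so $z_t=\Pi_X(z_t+\alpha_0v_t-\alpha_0G(z_t))$. As $\Pi_X$ is nonexpansive, $\|z_{t+1}-z_t\|\le\|R_1^t(z_t)\|$. Also $R_1^t(z_{t+1})=\alpha_0(G(z_{t+1})-G(z_t))$. This proves (B$_0$), and the induction in Lemma~\ref{lem:block} continues unchanged with $w(\tau)=\sigma\tau$.

The equilibrium satisfies $z^\star=\Pi_X(z^\star-\alpha_0G(z^\star))$. Hence $\|z_2-z^\star\|\le6D/5$ and $\delta_1\le\frac15\|z_2-z_1\|\le D/2$. By \eqref{eq:rec}, $\delta_k\le D/2$ for all $k\ge1$. Now \eqref{eq:grad} gives $\|v_{2^k}\|\le3D/(2\sigma\tau_k)$, where $\tau_k=(1+\sigma/5)^{k-1}/(5K)$. The claim follows from $2^{\sigma/4}\le1+\sigma/5\le6/5$.
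\end{proof}

\subsection{Step 3: The Two Obstructions}

In all lower bounds we translate so that $z_0=0$, and we treat the output as an $(N+1)$-st query.

\begin{lemma}\label{lem:negative}
If $\cC$ contains $-cI$ with $c>0$, then reaching accuracy $cD/2$ with probability $2/3$ in dimension $d$ requires $N+1\ge d/2$.
\end{lemma}

\begin{proof}
Here $-1/c\in S$, so $w(\tau)\le|\tau-1/c|$. Let $U$ be a uniformly random orthogonal matrix and $G(z)=c(Uz-De_1)$. Its zero has norm $D$. Since $\|\Delta z\|=\|\Delta G\|/c$, the reverse triangle inequality gives \eqref{eq:width}, so $G\in\cC$.

Assume $N+1\le d$. Orthonormalize the queries as they are made, adding an arbitrary new direction whenever a query lies in the span of earlier ones. This gives $q_1,\dots,q_{N+1}$. Given the algorithm's random bits and $Uq_1,\dots,Uq_{t-1}$, the vector $Uq_t$ is uniform among the unit vectors orthogonal to these. So $V=\operatorname{span}\{Uq_t\}$ is a uniformly random subspace of dimension $N+1$, and $\mathbb{E}\|\Pi_Ve_1\|^2=(N+1)/d$. Success forces $\operatorname{dist}(e_1,V)\le1/2$, that is, $\|\Pi_Ve_1\|^2\ge3/4$. By Markov's inequality this has probability at most $4(N+1)/(3d)$.
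\end{proof}

\begin{lemma}\label{lem:shear}
If $\cC$ contains the shear $(x,y)\mapsto(cy,0)$ with $c>0$, then reaching any accuracy $\varepsilon<cD/24$ with probability $2/3$ requires $N+1\ge\frac23e^{3n/8}$ for the min-max games on $\R^n\times\R^n$ that lie in $\cC$.
\end{lemma}

\begin{proof}
The ratios of the shear fill the line $\Im\xi=1/c$, so $w\le1/c$. Let $h:\R^n\to\R$ have a $c$-Lipschitz gradient, and let $L(x,y)=h(s)$ with $s=(x-y)/\sqrt2$. Then $G=(\nabla h(s),\nabla h(s))/\sqrt2$ takes values in the diagonal $\{x=y\}$. The component of $\Delta z$ orthogonal to the diagonal has norm $\|\Delta s\|$. Thus
\[
\|\Delta z+\tau\Delta G\|\ge\|\Delta s\|\ge\|\Delta G\|/c ,
\]
and $G\in\cC$ by Lemma~\ref{lem:geometry}.

Choose $v$ uniformly on the sphere of radius $D$. With $r=D/2$, set
\[
h(s)=\frac{cD}{24}\big(s_1-b(s-v)\big),\qquad b(u)=u_1\big(1-\|u\|^2/r^2\big)_+^2 .
\]
The function $b$ is continuously differentiable. Where $\lambda=\|u\|^2/r^2<1$, its Hessian is
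\[
-4(1-\lambda)(e_1u^\top+ue_1^\top+u_1I)/r^2+8u_1uu^\top/r^4 ,
\]
which has norm at most $(12(1-\lambda)+8\lambda)/r\le24/D$. So $\nabla h$ is $c$-Lipschitz. Moreover $\nabla h(v)=0$, so $(v,-v)/\sqrt2$ is a zero of $G$ of norm $D$.

Outside the ball $\|s-v\|<D/2$, the operator $G$ is a constant of norm $cD/24$ that does not depend on $v$. Fix the random bits. The algorithm can succeed only if one of the $N+1$ queries it would make on that constant operator falls in the ball. For a fixed $s$, this requires $s\ne0$ and an angle of at most $30^\circ$ between $s$ and $v$. The cap $\{u:\ip{u}{e_1}\ge a\}$ of the unit sphere has normalized measure at most $e^{-na^2/2}$ \citep[Lemma 2.2]{ball1997}. With $a=\sqrt3/2$, the success probability is at most $(N+1)e^{-3n/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:negative} and~\ref{lem:shear} give (i)$\Rightarrow$(ii) and the last assertion. If $w(\tau)=0$, then $\tau>0$ and $-\tau\in S$, so $-I/\tau\in\cC$. If $w\le1/c$ for some $c>0$, then by Lemma~\ref{lem:geometry} the line $\Im\xi=1/c$ lies in $S$, so $\cC$ contains a shear. This proves (ii)$\Rightarrow$(iii). Theorem~\ref{thm:rates}(a) gives (iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i) is immediate.
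\end{proof}

\subsection{Step 4: A Lower Bound for Tractable Classes}

Assume $w>0$. By Lemma~\ref{lem:geometry}, $\Omega$ retracts vertically onto a real interval containing $(-\infty,0]$, so it is simply connected. Let $\psi$ be its conformal map onto the unit disc with $\psi(0)=0$ and $\psi'(0)<0$. By symmetry $\psi$ is real on the real axis, so $\psi(-\tau)$ is positive and increasing for $\tau>0$.

\begin{lemma}\label{lem:poly}
For every polynomial $p$ of degree at most $N$ with $p(0)=1$, and every $\tau>0$,
\[
\sup_{\xi\in S}|p(1/\xi)/\xi|\ \ge\ \psi(-\tau)^{N+1}/\tau .
\]
\end{lemma}

\begin{proof}
We first show that $|\psi(\xi_1)|\ge\psi(-\tau)$ whenever $\xi_1\in\Omega$ and $|\xi_1|=\tau$. Suppose $\xi_1\ne-\tau$. Let $J$ be the reflection in the line through $0$ that swaps these two points, and let $H$ be the open half-plane on the side of $\xi_1$. Reflecting a point of $H$ does not increase its distance to any point of $(-\infty,0]$. So $J(\Omega\cap H)\subset\Omega$ by Lemma~\ref{lem:geometry}. The function $\overline{\psi(J\xi)}/\psi(\xi)$ is therefore holomorphic on $\Omega\cap H$. Its modulus tends to $1$ at points of $\Omega\cap\partial H$, including $0$. It has upper limit at most $1$ at $\partial\Omega$ and at infinity, where $|\psi(\xi)|\to1$. The maximum principle gives the claim.

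Let $q(\xi)=p(1/\xi)/\xi$ and $E=\sup_S|q|$. The product $q\psi^{N+1}$ is holomorphic on $\Omega$, tends to $0$ at infinity, and has upper limit at most $E$ in modulus at $\partial\Omega$. So its modulus is at most $E$ throughout $\Omega$. Combined with the claim, this gives $|q|\le E\,\psi(-\tau)^{-(N+1)}$ on the whole circle $|\xi|=\tau$. The residue of $q$ at $0$ is $p(0)=1$, so $|q|\ge1/\tau$ somewhere on that circle.
\end{proof}

\begin{lemma}\label{lem:krylov}
Suppose that $\psi(-\tau)\ge(Y-1)/(Y+1)$ and $0\le N\le(Y-3)/2$. For every deterministic algorithm making $N$ evaluations, there is an affine $G$ satisfying Assumptions 1--3 on which its output $z$ has $\|G(z)\|\ge D/(e\tau)$.
\end{lemma}

\begin{proof}
The set $Z=\{0\}\cup\{1/\xi:\xi\in S\}$ is compact and infinite. Hence some $p^\star$ minimizes $\max_{\zeta\in Z}|\zeta p(\zeta)|$ over real polynomials of degree at most $N$ with $p(0)=1$. By Lemma~\ref{lem:poly}, the minimum $E$ satisfies
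\[
E\ge\frac1\tau\Big(1+\frac2{Y-1}\Big)^{-(N+1)}\ge\frac1{e\tau} .
\]
By optimality and Carath\'eodory's theorem, a finite convex combination of the gradients of $p\mapsto|\zeta_ip(\zeta_i)|^2$, taken at maximizing points $\zeta_i\neq0$, vanishes at $p^\star$. Let $\lambda_1,\dots,\lambda_m$ be its weights. Convexity gives $\sum_i\lambda_i|\zeta_ip(\zeta_i)|^2\ge E^2$ for all admissible $p$. On $\C^m\cong\R^{2m}$, put $M=\operatorname{diag}(\zeta_i)$ and $x^\star=D(\sqrt{\lambda_i})_i$. Then
\begin{equation}\label{eq:kry}
\|M(x-x^\star)\|\ge DE\quad\text{for all }x\in\cK_N,\qquad \cK_t:=\operatorname{span}_\R\{Mx^\star,\dots,M^tx^\star\}.
\end{equation}
We have $\dim\cK_t=t$ for $t\le N$. Otherwise some $\cK_t$ with $1\le t<N$ would be invariant under the invertible map $M$, and would then contain $x^\star$, contradicting \eqref{eq:kry}. Choose an orthonormal basis $(b_i)$ of $\R^{2m}$ with $\cK_t=\operatorname{span}\{b_1,\dots,b_t\}$ for $t\le N$.

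Let $d=2m+N+1$. For a linear isometry $U:\R^{2m}\to\R^d$, set $G(z)=UM(U^\top z-x^\star)$. It vanishes at $Ux^\star$, which has norm $D$. Since $1/\zeta_i\in S$, we have $|1+s\zeta_i|\ge w(s)|\zeta_i|$ for all $s\ge0$. Hence
\[
\|\Delta z+s\Delta G\|\ge\|(I+sM)U^\top\Delta z\|\ge w(s)\|\Delta G\|,
\]
and $G\in\cC$.

We build $U$ while the algorithm runs. After query $q_t$ with $t\le N$, choose $Ub_t$ orthogonal to the earlier columns and to $q_1,\dots,q_t$. After the output $q_{N+1}$, choose the remaining columns orthogonal to all of $q_1,\dots,q_{N+1}$. Then $U^\top q_t\in\cK_{t-1}$ and $G(q_t)\in U\cK_t$, so each reply is determined by columns already chosen. Finally $U^\top q_{N+1}\in\cK_N$, and \eqref{eq:kry} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(b) and (c)]
Koebe's estimate states that $|\psi'(\xi)|/(1-|\psi(\xi)|^2)\ge1/(4\operatorname{dist}(\xi,\partial\Omega))$ \citep[Corollary 1.4]{pommerenke1992}. Integrating along $[-\tau,0]$ gives $\psi(-\tau)\ge\tanh(\Lambda(\tau)/4)$. Lemma~\ref{lem:krylov} with $Y=e^{\Lambda(\tau)/2}$ proves (b). Taking $\tau=D/(3\varepsilon)$ gives $\chi\ge\ell/2$.

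Now suppose $\ell<\infty$, and fix $\eta>0$. For all large $x$,
\[
\int_x^{x^{1+\eta}}\frac{s}{w(s)}\,\frac{ds}s\le\Lambda(x^{1+\eta})\le(\ell+\eta)(1+\eta)\log x .
\]
So some $\tau\in[x,x^{1+\eta}]$ has $\tau/w(\tau)\le C:=(\ell+\eta)(1+\eta)/\eta$. With $x=3CD/(2\varepsilon)$, part (a) gives $N(\varepsilon)\le x^{4(\ell+\eta)(1+\eta)}$ for all small $\varepsilon$. Letting $\eta\to0$ gives $\chi\le4\ell$.
\end{proof}

\subsection{Step 5: Angle-Bounded Operators}

Write $\sigma=\sqrt{1-\rho^2}$. Completing the square in \eqref{eq:angle} gives, for every $\mu>0$,
\begin{equation}\label{eq:sector}
\|\Delta G+\mu\Delta z\|\ge\sigma\max\{\|\Delta G\|,\ \mu\|\Delta z\|\}.
\end{equation}
In particular $w(\tau)\ge\sigma\tau$, so the class is tractable.

Fix $\nu\in(0,1)$ such that $\theta:=\cos(\pi\nu/2)$ satisfies $\theta^3>\rho$, and let $b_\pm=(1\pm\nu)/2$. For real $b$, let $A_b$ be the $T\times T$ lower triangular Toeplitz matrix whose first column holds the Taylor coefficients of $(1-x)^b$. It acts on sequences $u=(u_1,\dots,u_T)$ of vectors, with $\ip uv=\sum_t\ip{u_t}{v_t}$. We have $A_bA_{b'}=A_{b+b'}$, and $\|A_b\|\le2^b$ for $b\ge0$. The next lemma is proved in Appendix~\ref{app}.

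\begin{lemma}\label{lem:frac}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The form $\mathcal{B}(h,f)=\ip{A_{\nu/2}h}{A_{-\nu/2}f}$ satisfies $\mathcal{B}(f,f)\ge\theta\|f\|^2$ and $|\mathcal{B}(h,f)|\le\|h\|\|f\|/\theta$.
\item For $0<b<1$ there are weights $m_{st}^b\ge0$ and $m_t^b\ge0$ such that
\[
\ip{A_bu}{A_bv}=\sum_{s<t}m^b_{st}\ip{u_t-u_s}{v_t-v_s}+\sum_tm^b_t\ip{u_t}{v_t}.
\]
Every weight satisfies $m^{1/2}\le\theta^{-2}\sqrt{m^{b_+}m^{b_-}}$, where the superscripts are values of $b$. The sum $\sum_tm_t^b$ equals $\sum_{t\le T}t^{-2b}$ up to factors depending only on $b$.
\end{enumerate}
\end{lemma}

Write $(1-x)^\nu=1-\sum_{k\ge1}p_kx^k$. The $p_k$ are positive and sum to $1$. Given an operator $F$ and a point $y_0$, a \emph{phase} consists of the steps
\begin{equation}\label{eq:phase}
y_t=y_0+\sum_{k=1}^{t-1}p_k\,(y_{t-k}-y_0)-\alpha F(y_{t-1}),\qquad t=1,\dots,T.
\end{equation}
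This is Anchored GDA whose anchor is a power-law average of the earlier iterates.

\begin{lemma}\label{lem:phase}
There are $\eta,C>0$, depending only on $\rho$ and $\nu$, with the following property. Let $F$ be $2K$-Lipschitz, satisfy \eqref{eq:angle}, and vanish at $y^\star$. Then a phase with $\alpha=\eta/K$ satisfies
\[
\min_{1\le t\le T}\|F(y_t)\|^2\le CK\,\|F(y_0)\|\,\|y_0-y^\star\|\,\frac{\log(T+1)}{T^\nu} .
\]
\end{lemma}

\begin{proof}
Put $u_t=y_t-y_0$, $g_t=F(y_t)$ and $e_t=F(y_{t-1})-F(y_t)$. Then \eqref{eq:phase} reads $A_\nu u=-\alpha(g+e)$. Let $f=A_{b_+}u$ and $h=-\alpha A_{b_-}g$. Since $b_-+\nu=b_+$, we have $h-f=\alpha A_{b_-}e$. Smoothness gives $\|e\|\le2K\|A_1u\|=2K\|A_{b_-}f\|$. As $\|A_{b_-}\|\le\sqrt2$, it follows that $\|h-f\|\le4\eta\|f\|$. By Lemma~\ref{lem:frac}(a),
\begin{equation}\label{eq:up}
\alpha\ip{A_{1/2}g}{A_{1/2}u}=-\mathcal{B}(h,f)\le-(\theta-4\eta/\theta)\|f\|^2 .
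\end{equation}

We bound the same quantity from below using the angle condition. For $s<t$,
\[
\ip{g_t-g_s}{u_t-u_s}\ge-\rho\|g_t-g_s\|\|u_t-u_s\| .
\]
Let $r=\|F(y_0)\|$ and $R=\|y_0-y^\star\|$. Comparing $y_t$ first with $y_0$ and then with $y^\star$ gives
\[
\ip{g_t}{u_t}\ge-\rho\|g_t\|\|u_t\|-2\min\{r\|u_t\|,\,R\|g_t\|\}\ge-(\rho+\eta)\|g_t\|\|u_t\|-rR/\eta .
\]
The last step bounds the minimum by the geometric mean and applies Young's inequality. Sum these inequalities with the weights of Lemma~\ref{lem:frac}(b) for $b=1/2$. The comparison of weights in that lemma and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:down}
\ip{A_{1/2}g}{A_{1/2}u}\ge-\frac{\rho+\eta}{\theta^2}\|A_{b_-}g\|\,\|A_{b_+}u\|-\frac{rR}\eta\sum_tm_t^{1/2}.
\end{equation}
Combining \eqref{eq:up} and \eqref{eq:down} with $\alpha\|A_{b_-}g\|=\|h\|\le(1+4\eta)\|f\|$ yields
\[
\Big(\theta-\frac{4\eta}\theta-\frac{(\rho+\eta)(1+4\eta)}{\theta^2}\Big)\|f\|^2\le\frac{rR}K\sum_tm_t^{1/2}.
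\]
Since $\theta^3>\rho$, we can fix $\eta$ so that the bracket is positive. Then $\|A_{b_-}g\|^2=\mathcal{O}(KrR\log(T+1))$. On the other hand,
\[
\|A_{b_-}g\|^2\ge\min_t\|g_t\|^2\sum_tm_t^{b_-},
\]
and the last sum is of order $T^{1-2b_-}=T^\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:angle}]
\emph{Upper bound.} Let $\varepsilon\le KD$, $\mu=\sigma\varepsilon/(2D)$ and $F(z)=G(z)+\mu(z-z_0)$. This operator is $2K$-Lipschitz. It satisfies \eqref{eq:angle}, because adding $\mu\Delta z$ to $\Delta G$ cannot increase the angle with $\Delta z$. By \eqref{eq:sector}, $\|\Delta F\|\ge\sigma\mu\|\Delta z\|$. So the range of $F$ is closed, and it is open by invariance of domain. Hence $F$ has a zero $y^\star$, and $\|y-y^\star\|\le\|F(y)\|/(\sigma\mu)$ for all $y$.

By Lemma~\ref{lem:phase}, the best iterate of a phase halves $\|F\|$ as soon as $T^\nu/\log(T+1)\ge4CK/(\sigma\mu)$. Start at $z_0$, where $\|F\|\le KD$, and begin each new phase at the best iterate of the previous one. After $\lceil\log_2(K/\mu)\rceil$ phases we reach $y$ with $\|F(y)\|\le\mu D$. By \eqref{eq:sector},
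\[
\sigma\|G(y)\|\le\|F(y)-F(z^\star)\|\le2\mu D=\sigma\varepsilon .
\]
Thus $N(\varepsilon)=\mathcal{O}\big(\varepsilon^{-1/\nu}\log^{1+1/\nu}(1/\varepsilon)\big)$. Let $\nu$ increase to $\frac2\pi\arccos(\rho^{1/3})$.

\emph{Lower bound.} Let $\phi=\arccos\rho$. Here $\Omega$ is the union of $\{|\xi|<1/K\}$ and the sector $\{|\arg(-\xi)|<\phi\}$. It lies in the sector $\{|\arg(1-K\sigma\xi)|<\phi\}$. With $Y(\xi)=(1-K\sigma\xi)^{\pi/(2\phi)}$, the function $(Y-1)/(Y+1)$ therefore maps $\Omega$ into the unit disc and vanishes at $0$. By the Schwarz lemma its modulus is at most $|\psi|$. Apply Lemma~\ref{lem:krylov} with $\tau=D/(3\varepsilon)$ and $Y=Y(-\tau)$ to obtain
\[
N(\varepsilon)>\frac12\Big(1+\frac{\sigma KD}{3\varepsilon}\Big)^{\pi/(2\arccos\rho)}-\frac32 .\qedhere
\]
\end{proof}

\section{Note on Scope and Verification}

The upper bounds and Lemma~\ref{lem:shear} apply to min-max games. The other lower bounds use general affine operators, which are gradient operators of multi-player games. They do not rule out gains from zero-sum structure. The bounds of Step 4 are proved for deterministic algorithms, and the exact degree in Theorem~\ref{thm:angle} remains open. Nested Anchored GDA needs to know the width of the class, and its guarantee concerns the iterates $z_{2^k}$, not those in between. Minty-type conditions, which compare points only with a solution, are not quadratic classes in our sense. This paper was written by an AI system, and its proofs have not been checked in a proof assistant.

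\appendix
\section{Estimates for the Matrices $A_b$}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:frac}(a)]
Let $x=A_{\nu/2}h$ and $\hat x(\omega)=\sum_tx_te^{it\omega}$. Since $\nu<1$, the function $(1-e^{i\omega})^{-\nu}$ is integrable, and its Fourier coefficients are the entries of $A_{-\nu}$. Its argument lies in $[-\pi\nu/2,\pi\nu/2]$. Therefore
\[
\mathcal{B}(h,h)=\ip{x}{A_{-\nu}x}=\frac1{2\pi}\int_0^{2\pi}\Re\big[(1-e^{i\omega})^{-\nu}\big]\|\hat x\|^2\,d\omega\ \ge\ \theta\cdot\frac1{2\pi}\int_0^{2\pi}|1-e^{i\omega}|^{-\nu}\|\hat x\|^2\,d\omega .
\]
The sequences $h=A_{-\nu/2}x$ and $h'=A_{-\nu/2}^\top x$ consist of some of the Fourier coefficients of $(1-e^{i\omega})^{-\nu/2}\hat x$ and $(1-e^{-i\omega})^{-\nu/2}\hat x$, respectively. By Bessel's inequality,
\[
\mathcal{B}(h,h)\ge\theta\max\{\|h\|^2,\|h'\|^2\}.
\]
This gives the first claim. For the second, note that $\mathcal{B}(h,f)=\ip{h'}{f}$. Taking $f=h$ gives $\theta\|h'\|^2\le\ip{h'}{h}$, so $\|h'\|\le\|h\|/\theta$.
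\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frac}(b)]
In this proof, define $p_k$ by $(1-x)^b=1-\sum_{k\ge1}p_kx^k$, and let $P_t=\sum_{k\ge t}p_k$. The beta integral and the reflection formula give
\[
p_k=\frac{\sin\pi b}\pi\int_0^1x^{k-1}\Big(\frac{1-x}x\Big)^b\,dx .
\]
Also $P_1=1$ and $P_t=(A_b\mathbf 1)_t=\prod_{j=1}^{t-1}(1-b/j)$, which is of order $t^{-b}$.

The stated identity holds when $m^b_{st}$ is minus the $(s,t)$ entry of the symmetric matrix $A_b^\top A_b$ and $m^b_t$ is its $t$-th row sum. In particular $\sum_tm_t^b=\|A_b\mathbf 1\|^2=\sum_tP_t^2$, which proves the last claim. With $k=t-s$ and $n=T-t$, direct multiplication gives
\begin{align*}
m^b_{st}&=p_k-\sum_{j=1}^np_jp_{k+j}=\sum_{j=1}^np_j(p_k-p_{k+j})+\sum_{j>n}p_jp_k,\\
m^b_t&=P_t-\sum_{j=1}^np_jP_{t+j}=\sum_{j=1}^np_j(P_t-P_{t+j})+\sum_{j>n}p_jP_t .
\end{align*}
Each factor on the right has the form $\sin(\pi b)\int_0^1\varphi(x)((1-x)/x)^b\,dx$, with $\varphi\ge0$ independent of $b$. So each weight has the form
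\[
m^b=\sin^2(\pi b)\int_0^1\!\!\int_0^1\Phi(x,y)\Big(\frac{(1-x)(1-y)}{xy}\Big)^b\,dx\,dy ,
\]
with $\Phi\ge0$ independent of $b$. The weights are thus nonnegative. Since $1/2$ is the midpoint of $b_+$ and $b_-$, and $\sin(\pi b_\pm)=\theta$, the Cauchy--Schwarz inequality gives $m^{1/2}\le\theta^{-2}\sqrt{m^{b_+}m^{b_-}}$.
\end{proof}

\end{document}
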